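# On Every Sequence, the Probabilities of "Undefined" Output Are Bounded by a Uniform Random Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal machine fed with random bits may print the first $i-1$ symbols of a sequence $X$ and never print another. Let $P_i(u)$ be the conditional probability of this. Solomonoff bounded the expected sum of the $P_i(u)$ when $X$ comes from a computable source. We assume nothing about the origin of $X$. For every universal semimeasure on a countable alphabet, and for every $X$, we find a sequence $R$ with

$$1-P_i(u)\ \ge\ R_i\qquad\text{for all } i.$$

$R$ is Martin-Löf random for the independent uniform distribution on $[0,1]^\infty$. Its randomness deficiency has a bound that does not depend on $X$.

There is a converse if the alphabet is infinite, or if bits are read in blocks, the $i$th of length at least $6\log_2(i+3)$. Every $R$ that is random relative to the halting problem then agrees eventually with $1-P_i(u)$ on some sequence, within a constant factor. For suitable universal machines this factor is arbitrarily close to 1.

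For single bits we find the order of frequency of the events discovered by Solovay. For every universal semimeasure, the indices with $P_i(u)\ge 1-\varepsilon$ have upper density at most $\varepsilon$ on every sequence. On one sequence they have lower density at least $c\varepsilon$ for all $\varepsilon\in(0,1]$ at once, where $c>0$ depends on the semimeasure.

## Introduction:

Let $P(x)$ be the probability that a universal monotone machine $M$, given random input, prints something beginning with $x$. Put

$$S(x)=\sum_a P(xa),\qquad q(x)=S(x)/P(x).$$

Along a sequence $X=x_1x_2\cdots$ write $q_i=q(x_{<i})$, where $x_{<i}$ is the first $i-1$ symbols. Then $P_i(u)=1-q_i$ is the probability that the $i$th symbol is undefined, and $1/q_i$ is the factor that normalizes the $i$th prediction.

Solomonoff (Sol 08) proved that $E_\mu\sum_i P_i(u)\le k_\mu\ln 2$ when $X$ is drawn from a computable source $\mu$ of complexity $k_\mu$. Two difficulties mentioned in that paper remain. The source and its complexity are usually unknown. Also, Solovay showed that $P_i(u)$ can be arbitrarily close to 1, and a bound on an expectation does not say how often this happens on a given sequence.

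We ask how large the $P_i(u)$ can be, jointly, on arbitrary data. Section 1 bounds them by independent uniform random numbers. Section 2 shows that for large alphabets almost every sequence of such numbers occurs, up to a constant factor. Section 3 treats single bits.

Throughout, $P$ may be any universal enumerable semimeasure, and the $i$th symbol is taken from a countable alphabet $A_i$. A binary machine read in blocks of computable lengths $h_i$ is the case $A_i=\{0,1\}^{h_i}$. There $P_i(u)$ is the probability that the $i$th block is never completed. The appendix gives definitions and the standard facts we use.

## Section 1: A Bound for Every Sequence

**Theorem 1.** *Let $P$ be universal, and let $O_1,O_2,\dots$ be a Martin-Löf test on $[0,1]^\infty$. There is a $k$ such that for every sequence $X$, some $R\notin O_k$ satisfies*

$$R_i\le q_i\qquad\text{for all } i. \tag{1}$$

*In particular, if the test is universal, then $R$ is Martin-Löf random.*

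Let $P^t$ be computable rational semimeasures of finite support that increase to $P$. Define $S^t$ and $q^t$ from $P^t$, and let $P^\infty=P$. When $P^t(y)>0$, put

$$B^t(y)=\{R\in[0,1]^\infty:\ R_i\le q^t(y_{<i})\text{ for all } i\le |y|\}.$$

The ratios $q^t$ are not monotone in $t$. The following inequality lets us look at each string at a different time.

**Lemma 1.** *Let $F$ be a finite prefix-free set of strings. For each $y\in F$ choose a time $t(y)$ with $P^{t(y)}(y)>0$. Then*

$$\sum_{y\in F}P^{t(y)}(y)\ \le\ \operatorname{vol}\bigcup_{y\in F}B^{t(y)}(y). \tag{2}$$

*Proof.* Let $x$ be a prefix of a member of $F$. Let $\Gamma_x$ be the set of points $(m,R_{|x|+1},R_{|x|+2},\dots)$ of the unit cube such that, for some $y\in F$ extending $x$,

$$m\le P^{t(y)}(x),\qquad R_i\le q^{t(y)}(y_{<i})\quad\text{for } |x|<i\le|y|.$$

For other $x$, let $\Gamma_x$ be empty. If $x\in F$, then $\operatorname{vol}\Gamma_x=P^{t(x)}(x)$. We claim that if $x$ is a proper prefix of a member of $F$, then

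$$\operatorname{vol}\Gamma_x\ \ge\ \sum_a\operatorname{vol}\Gamma_{xa}. \tag{3}$$

Fix the coordinates $V=(R_{|x|+2},R_{|x|+3},\dots)$. Call an extension $y\in F$ of $x$ *active* if $V$ meets its conditions on those coordinates. If none is active, the sections at $V$ of all the sets in (3) are empty.

Otherwise let $t$ be the largest $t(y)$ of an active $y$. The section of $\Gamma_x$ contains the rectangle $[0,P^t(x)]\times[0,q^t(x)]$, whose area is $\sum_aP^t(xa)$. The section of $\Gamma_{xa}$ lies in $[0,P^t(xa)]$, because $P^t$ increases with $t$. Integrating over $V$ gives (3).

Apply (3) repeatedly, starting from the empty string $\Lambda$. The left side of (2) is then at most $\operatorname{vol}\Gamma_\Lambda$. Since $\Gamma_\Lambda$ lies in $[0,1]\times\bigcup_y B^{t(y)}(y)$, we have (2). ∎

*Proof of Theorem 1.* Define

$$\nu_k(x)=\sup\sum_{y\in F}P^{t(y)}(y).$$

The supremum is over finite prefix-free sets $F$ of extensions of $x$, with $x$ itself allowed, and over times such that $B^{t(y)}(y)\subseteq O_k$ for each $y\in F$.

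Inclusion of a compact rational box in an effectively open set is an enumerable condition. So $\nu_k$ is enumerable, uniformly in $k$. Joining the sets $F$ for different one-symbol extensions of $x$ shows that $\nu_k(x)\ge\sum_a\nu_k(xa)$. By (2), $\nu_k(\Lambda)\le2^{-k}$.

Hence $\sum_{k\ge1}2^k\nu_{2k}$ is an enumerable semimeasure, and for some $c>0$,

$$P(x)\ \ge\ c\,2^k\nu_{2k}(x)\qquad\text{for all }x\text{ and }k. \tag{4}$$

Choose $k$ with $c2^k>1$. Suppose that for some $X$ the whole box $\prod_i[0,q_i]$ lies in $O_{2k}$.

This box is compact, so it is covered by finitely many basic open subsets of $O_{2k}$. These restrict only the first $n$ coordinates, for some $n$. They also cover every box whose first $n$ sides are close enough to $q_1,\dots,q_n$.

Let $x$ be the first $n$ symbols of $X$. Since $q^t\to q$, we have $B^t(x)\subseteq O_{2k}$ for all large $t$. Therefore $\nu_{2k}(x)\ge P(x)$, and (4) gives $P(x)>P(x)$.

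So for every $X$ the box contains a point outside $O_{2k}$. That point satisfies (1). ∎

**Corollary.** *For every universal $P$ there is a $k$ such that, for all $X$, all $n$ and all $\varepsilon\in[0,1]$,*

$$\#\{i\le n:\ P_i(u)\ge1-\varepsilon\}\ \le\ \varepsilon n+\sqrt{n(\ln n+k)}. \tag{5}$$

*Proof.* Let $O_k$ consist of the $R$ such that, for some $n$ and some positive rational $\varepsilon$, the number of $i\le n$ with $R_i<\varepsilon$ exceeds the right side of (5). By fact (e) of the appendix, its volume is at most $\sum_n2n^{-2}e^{-2k}\le2^{-k}$. Apply Theorem 1, and approach each real $\varepsilon$ by rationals from above. ∎

## Section 2: Almost Every Uniform Sequence Occurs

A sequence is *2-random* if it is Martin-Löf random relative to the halting problem. Almost every sequence is 2-random.

**Theorem 2.** *Suppose that $|A_i|\ge(i+3)^6$ for all $i$.*

*(a) For every universal $P$ there is a $C$ with the following property. For each 2-random $R\in[0,1]^\infty$ there is a sequence $X$ such that*

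$$1/C\ \le\ q_i/R_i\ \le\ C\qquad\text{for all but finitely many } i. \tag{6}$$

*(b) For every $\delta>0$ there is a universal machine for which (a) holds with $C=1+\delta$.*

We build a machine that releases the continuations of a string in installments. The number of installments released is a digit of $\Omega+z$. Here $\Omega$ is an enumerable random real, and $z$ is a parameter written into the sequence itself. Varying $z$ will give us the digits we want.

**Cells.** Put $L_i=(i+1)^2$, $\ell_0=1$ and $\ell_i=\ell_{i-1}/L_i$. A real $\alpha\in[0,1)$ has digits $d_i\in\{0,\dots,L_i-1\}$ with $\alpha=\sum_id_i\ell_i$. An *$i$-interval* is an interval $[j\ell_i,(j+1)\ell_i)$ with $j$ an integer. Fix an enumerable random real $\Omega\in(\ell_2,2\ell_2)$.

Let $\Pi=[0,1)\times[0,\ell_2)$, and let $\mu$ be area normalized so that $\mu(\Pi)=1$. A *cell of level $i$* is a rectangle $I\times J\subseteq\Pi$, where $I$ is an $i$-interval and $J$ is an $(i+2)$-interval.

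A cell $\sigma=I\times J$ of level $i-1$ consists of $L_i$ columns, numbered from the left starting at 0. Each column consists of $L_{i+2}$ cells of level $i$. Let the *strip* $\sigma_r$ be the union of columns $0,\dots,r$. Call column $r$ *eligible* if

$$\min I+r\ell_i<\Omega+\min J. \tag{7}$$

This condition is enumerable.

**Names.** We give strings as names to some of the cells. The name of $\Pi$ is $\Lambda$. At step $t$ we *open* at most one column. It must be an eligible column of a named cell, and all columns to its left must already be open. We dovetail so that every eligible column of every named cell is eventually opened.

Suppose that at step $t$ we open a column of a cell of level $i-1$, named $x$. We name the cells of this column one at a time. Each gets a name $xa$, where $a$ minimizes $P^t(xa)$ among those of the first $(i+3)^6$ symbols that have not yet been used after $x$. If the cell is $\tau$, record $b(\tau)=P^t(xa)$.

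A cell of level $i-1$ contains at most $(i+3)^4$ cells of level $i$. So at least $(i+3)^6-(i+3)^4$ symbols are available, and $b(\tau)$ is at most $P(x)$ divided by that number. The names on one level are distinct and of equal length, so their $P$-values sum to at most 1. Hence

$$\sum_\tau b(\tau)\ \le\ \sum_{i\ge1}\frac1{(i+3)^2-1}<1. \tag{8}$$

Let $\nu(x)=\mu(\sigma)$ if $x$ names $\sigma$, and let $\nu(x)=0$ if $x$ is not a name. This is the output distribution of a machine that picks a random point of $\Pi$ and prints the names of its cells as they are assigned. So $P\ge c\nu$ for some $c>0$.

**A test.** We need upper bounds on $P$ as well. Let $t(\sigma,r)$ be the step at which column $r$ of $\sigma$ is opened, or $\infty$ if there is no such step.

The *nodes* are the named cells, and the strips $\sigma_r$ whose last column gets opened. They form a tree with root $\Pi$. A cell has its largest such strip, if any, as its only child. The children of $\sigma_r$ are the cells of column $r$, together with $\sigma_{r-1}$ if $r>0$. As sets, any two nodes are nested or disjoint.

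Define expiry times by

$$e(\Pi)=\infty,\qquad e(\sigma_r)=\min\{e(\sigma),\,t(\sigma,r+1)\},$$

and by $e(\tau)=e(\sigma_r)$ for each cell $\tau$ in column $r$ of $\sigma$. If $\sigma$ is named $x$, put

$$f(\sigma)=P^{e(\sigma)}(x),\qquad f(\sigma_r)=S^{e(\sigma_r)}(x).$$

These values are enumerable, since we can follow the approximations until the node is seen to expire. Clearly $f(\sigma_r)\le f(\sigma)$. Moreover, with $\tau$ ranging over column $r$ and with $f(\sigma_{-1})=0$,

$$f(\sigma_{r-1})+\sum_\tau f(\tau)\ \le\ f(\sigma_r)+\sum_\tau b(\tau). \tag{9}$$

To see this, note that the names of the $\tau$ contribute exactly $\sum_\tau f(\tau)$ to $f(\sigma_r)$. They contribute at most $\sum_\tau b(\tau)$ to $f(\sigma_{r-1})$, because $e(\sigma_{r-1})\le t(\sigma,r)$. Every other symbol contributes no more to $f(\sigma_{r-1})$ than to $f(\sigma_r)$.

Induction on the tree, using (8) and (9), shows that $f$ sums to at most 2 over any finite family of disjoint nodes. Let $G_k$ be the union of the interiors of the nodes $v$ with $f(v)>2^{k+1}\mu(v)$. In any finite family of such nodes, the maximal sets are disjoint. Hence $\mu(G_k)\le2^{-k}$, and $G_1\supseteq G_2\supseteq\cdots$ is a Martin-Löf test.

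**Choosing the digits.** Let $E_k$ be the set of digit sequences $d$ such that, with $\alpha=\sum d_i\ell_i$ and $z=\alpha-\Omega$,

$$d_i\ge1\text{ for all }i\ge2,\qquad 0\le z\le\ell_2,\qquad(\alpha,z)\notin G_k.$$

This set is effectively closed relative to $\Omega$. We show that it has positive measure for some $k$.

Take $z$ uniform in $(0,\ell_2)$, and let $\alpha=\Omega+z$. Then $d_2\in\{1,2\}$, and $d_3,d_4,\dots$ are independent and uniform. These are all nonzero with probability $\prod_{i\ge3}(1-1/L_i)>0$. Almost surely $(\Omega,z)$ is random, by fact (c), and so is its image $(\alpha,z)$ under a shear. That image then lies outside some $G_k$. So some $E_k$ has positive measure. Fix this $k$, and put $K=2^{k+1}$.

Now let $R$ be 2-random. The digit sequence $\lfloor L_iR_i\rfloor$ is 2-random too. By fact (d), changing finitely many of its digits gives a 2-random $d\in E_k$. The corresponding $\alpha$ and $z$ are irrational, so $(\alpha,z)$ is in the interior of every node that contains it.

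Let $\sigma=I\times J$ be the cell of level $i-1$ containing $(\alpha,z)$. Since $J$ has length $\ell_{i+1}$ and $d_{i+1}\ge1$,

$$\min I+d_i\ell_i\ \le\ \alpha-\ell_{i+1}\ <\ \Omega+\min J\ \le\ \alpha\ <\ \min I+(d_i+1)\ell_i.$$

By (7), the eligible columns of $\sigma$ are exactly $0,\dots,d_i$. By induction on $i$, every cell containing $(\alpha,z)$ is named and never expires, and the strips $\sigma_{d_i}$ never expire. The names of these cells are the prefixes of a sequence $X$.

Put $x=x_{<i}$, $w=\mu(\sigma)$ and $s_i=(d_i+1)/L_i$. Because $(\alpha,z)\notin G_k$,

$$P(x)\le Kw,\qquad S(x)\le Kws_i. \tag{10}$$

By construction,

$$\nu(x)=w,\qquad\sum_a\nu(xa)=ws_i. \tag{11}$$

Together with $P\ge c\nu$, these give $c/K\le q_i/s_i\le K/c$.

For large $i$ we have $R_i\le s_i\le R_i+1/L_i$. Since $\sum1/L_i$ converges, fact (a) gives $L_iR_i\to\infty$. So $s_i/R_i\to1$, and (6) holds for any $C>K/c$. This proves (a).

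For (b), carry out the construction for the distribution $P$ of a universal machine $M$. Let $M^*$ read $j$ bits. If all are zero it runs $M$, and otherwise it runs the machine for $\nu$. Then $M^*$ is universal, and its distribution is $(1-\theta)\nu+\theta P$ with $\theta=2^{-j}$.

By (10) and (11), its value of $q_i$ is within a factor $1+\theta K/(1-\theta)$ of $s_i$. Since $K$ does not depend on $j$, a large $j$ gives (b). ∎

## Section 3: Single Bits

**Theorem 3.** *Let $P$ be any universal semimeasure on binary strings.*

*(a) There are a $c>0$ and a sequence $X$, computable from the halting problem, such that for every $\varepsilon\in(0,1]$,*

$$\liminf_{n\to\infty}\frac1n\,\#\{i\le n:\ P_i(u)\ge1-\varepsilon\}\ \ge\ c\varepsilon. \tag{12}$$

*(b) Let $\varepsilon_i\in(0,1]$ be a computable sequence of rationals. Some binary sequence has $P_i(u)\ge1-\varepsilon_i$ infinitely often if and only if $\sum_i\varepsilon_i=\infty$.*

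With two symbols we have no supply of unused ones. Instead we spend one bit in each block to move away from the place where $P$ has put its mass.

For each $n$, let $W_n=(c_1,\dots,c_m)$ be a prefix-free list of binary words, with positive rational probabilities $\pi_n(c_j)$ that sum to 1. Suppose all of this is computable from $n$, and that

$$\pi_n(c_1)+\dots+\pi_n(c_j)\le2\pi_n(c_j)\qquad\text{for every }j. \tag{13}$$

Let $\pi$ be the product of the $\pi_n$.

**Lemma 2.** *Any string $x_0$ has a continuation $X=x_0\,b_1v_1\,b_2v_2\cdots$, with bits $b_n$ and words $v_n\in W_n$ computable from the halting problem, such that:*

*(i) for every computable measure $\rho$ on $\prod_nW_n$, the ratio $\rho(v_1,\dots,v_n)/\pi(v_1,\dots,v_n)$ is bounded;*

*(ii) for some $C\ge4$ and all $n$, we have $q(x_0b_1v_1\cdots b_{n-1}v_{n-1})\le C\pi_n(v_n)$.*

*Proof.* We assign names to tuples of words. The empty tuple is named $x_0$. Whenever a tuple of length $n-1$ and $\pi$-probability $w$ receives a name $x$, we start the following procedure.

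Set $b=0$, and *offer* $c_1,c_2,\dots$ in turn. To offer $c_j$ is to give the name $xbc_j$ to the tuple extended by $c_j$. If $j<m$, we withdraw the offer and pass to $c_{j+1}$ as soon as we see one of two things:

(A) $P(xbc_j)>w\pi_n(c_j)$. In this case we keep $b$.

(B) $P(xb')>2w\pi_n(c_j)$ for some bit $b'$. In this case we set $b=1-b'$.

The last offer is never withdrawn. Names, once given, are kept. Define $X$ by following, at each level, the offer that is not withdrawn. The halting problem decides which offer this is.

We claim that $P(x)\le w$ at each name on $X$. This is true at $x_0$. Assume it at $x$. If the surviving offer has $j<m$, the claim follows for its name because (A) fails.

For $j=m$ we use an invariant. When $c_j$ is offered, there is a prefix-free set of extensions of $x$, all incomparable with $xbc_j,\dots,xbc_m$, whose $P$-values sum to at least

$$w\bigl(\pi_n(c_1)+\dots+\pi_n(c_{j-1})\bigr).$$

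The set is empty at first. After (A), we add $xbc_j$ to it. After (B), we replace it by $\{xb'\}$, which is enough by (13). The invariant for $j=m$, together with $P(x)\le w$, gives $P(xbc_m)\le w\pi_n(c_m)$. The claim follows.

Given a computable $\rho$, a machine can draw words according to $\rho$ and print names as they are assigned. So for some $c_\rho\in(0,1]$, the name of each tuple has $P$-value at least $c_\rho$ times the $\rho$-probability of the tuple. With the claim, this gives (i).

Taking $\rho=\pi$ gives $P(x)\ge c_\pi w$. If the surviving offer has $j<m$, then (B) fails, and $S(x)\le4w\pi_n(c_j)$. So (ii) holds with $C=4/c_\pi$. If $j=m$, then $\pi_n(c_m)\ge1/2$ by (13), and (ii) is trivial. ∎

*Proof of Theorem 3(a).* Take $x_0=\Lambda$,

$$W_n=(0^n,\ 0^{n-1}1,\ \dots,\ 01,\ 1),\qquad\pi_n(v)=2^{-|v|}.$$

Then (13) holds. Let $g(v)$ be either $|v|$ or minus the indicator of $|v|\ge k$. For rational $\beta\in(0,\ln2)$, apply (i) to the product measure whose factors are proportional to $\pi_ne^{\beta g}$. We get

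$$\beta\sum_{j\le n}g(v_j)\ \le\ \sum_{j\le n}\ln E_{\pi_j}e^{\beta g}+O(1).$$

The law of $|v|$ under $\pi_j$ is a truncation of the geometric law with mean 2. Divide by $\beta n$, let $n\to\infty$, and then let $\beta\to0$. This gives

$$\limsup\frac1n\sum_{j\le n}|v_j|\le2,\qquad\liminf\frac1n\,\#\{j\le n:|v_j|\ge k\}\ge2^{1-k}.$$

So the first $N$ bits of $X$ contain at least $(1/3-o(1))N$ complete blocks $b_jv_j$.

Given $\varepsilon$, let $k$ be least with $C2^{-k}\le\varepsilon$, so that $2^{1-k}>\varepsilon/C$. By (ii), $q_i\le\varepsilon$ at the first position of every block with $|v_j|\ge k$. Hence (12) holds with $c=1/(3C)$. ∎

*Proof of Theorem 3(b).* If $\sum\varepsilon_i$ converges, then by fact (a) a random $R$ has $R_i\le\varepsilon_i$ only finitely often. Theorem 1 gives the same for $q_i$, on every sequence.

If the sum diverges, it diverges over the odd or over the even indices. Call the terms of that subseries $a_n$. Take $x_0=\Lambda$ in the odd case and $x_0=0$ in the even case. Put

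$$W_n=(0,1),\qquad\pi_n(0)=p_n=\frac{a_n}{2+a_1+\dots+a_n}.$$

Then (13) holds, $p_n/a_n\to0$, and $\sum p_n=\infty$ by the Abel–Dini theorem. The $n$th block starts at the index belonging to $a_n$.

If $v_n=1$ for all large $n$, the point mass on this computable sequence would violate (i), since $\prod(1-p_n)=0$. So $v_n=0$ infinitely often. For large such $n$, (ii) gives $q_i\le Cp_n\le a_n$ at the start of the block. ∎

## Section 4: Consequences, and Earlier Work

**Sums.** Integrating (5) over $\varepsilon$ gives, on every sequence,

$$\sum_{i\le n}P_i(u)\ \le\ \frac n2+\sqrt{n(\ln n+k)}. \tag{14}$$

More generally, integrating (5) against $-d\varphi$ shows that for any continuous nonincreasing $\varphi$ on $[0,1]$,

$$\limsup\frac1n\sum_{i\le n}\varphi(q_i)\ \le\ \int_0^1\varphi. \tag{15}$$

For the alphabets of Theorem 2, part (b) of that theorem and the law of large numbers show that no smaller constant works in (15) for all universal machines.

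On computable sources Solomonoff's bound is far smaller than (14). The new bound needs no source, and its leading term involves neither the machine nor the alphabet.

**Runs.** Theorem 1 controls the order of events as well as their number. Fix rationals $\varepsilon\in(0,1)$ and $\delta>0$. The probability that a run of at least $(1+\delta)\ln i/\ln(1/\varepsilon)$ values $R_j\le\varepsilon$ starts at $i$ is at most $i^{-1-\delta}$.

By fact (a) and Theorem 1, on every sequence the longest run of values $P_i(u)\ge1-\varepsilon$ among the first $n$ has length at most

$$(1+o(1))\frac{\ln n}{\ln(1/\varepsilon)}.$$

In particular $\liminf P_i(u)=0$ on every sequence.

**The constant in (5).** The coefficient of $\varepsilon n$ is best possible even for bits. This follows from a variant of the construction in (HM 07).

Let $P$ come from a universal machine. Let $\mu$ give independent bits, with zeros having rational probability $p\in(0,\varepsilon)$. Enumerate a tree from $\Lambda$: whenever $x$ is in it, include $x0$, and include $x1$ if $P(x0)>\mu(x0)$. Let $\nu=\mu$ on the tree, and $\nu=0$ elsewhere.

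The rightmost path of the tree has $P\le\mu$ on all its prefixes. So it is $\mu$-random, and its zeros have frequency $p$. For the universal machine with distribution $(1-\theta)\nu+\theta P$, we have $q_i\le p+\theta/(1-\theta)$ at each of these zeros. This is below $\varepsilon$ when $\theta$ is a small power of $1/2$.

**A better machine.** The bound also shows how to reduce undefined output on all data at once. Fix one alphabet and a power of two, $h$. Let a new machine choose $j\in\{0,\dots,h-1\}$ at random and run $M$, printing each symbol only after $M$ has produced $j$ more. This machine is universal. On nonempty strings its distribution is

$$\frac1h\sum_{j<h}P_{[j]}(x),\qquad\text{where }P_{[j]}(x)=\sum_{|y|=j}P(xy).$$

So its code lengths exceed those of $M$ by at most $\log_2h$ bits. With $Q=P_{[h]}(x)/P(x)$, its probability of undefined output after $x$ is

$$\frac{P_{[0]}(x)-P_{[h]}(x)}{\sum_{j<h}P_{[j]}(x)}\ \le\ \frac{1-Q}{1+(h-1)Q}\ \le\ \frac1{1+hQ}.$$

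Now $Q$ is the value of $q$ for $P$ read in blocks of length $h$. Apply (15) to each of the $h$ ways of cutting $X$ into such blocks after an initial piece. For the new machine, on every sequence,

$$\limsup\frac1n\sum_{i\le n}P_i(u)\ \le\ \frac{\ln(1+h)}h.$$

The worst-case average can thus be made as small as we please. By Theorem 3(a), no universal semimeasure on bits makes it zero.

**Solovay's theorem and later work.** Solovay showed that $q(x)$ takes arbitrarily small values (LV 97, p. 301). Lattimore, Hutter and Gavane (LHG 11) joined such strings into one sequence with $\liminf q_i=0$, without a frequency estimate. Inequality (5) and Theorem 3 give the worst-case frequency up to a constant factor, and the exact condition under which a computable rate is reached infinitely often.

Wood, Sunehag and Hutter (WSH 11) give a lower bound of order $2^{-K(|x|)}$ for the probability of undefined output after $x$, when $P$ comes from a universal machine. Here $K$ is prefix complexity.

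Hutter and Muchnik (HM 07) found a universal semimeasure whose predictions fail to converge on a random sequence, at a positive fraction of positions. Lattimore and Hutter (LH 15) proved nonconvergence on some random sequence for every universal mixture.

Bauwens and Kuznetsov (BK 26, Remark 2.8) prove that on every binary sequence the ratios of discrete to continuous a priori probability have summable $\gamma$th powers for $\gamma>1$. Andreev and Kumok (AK 14) show that this fails for $\gamma=1$. Those ratios bound, up to a constant, the conditional probability that the machine *stops*. That probability therefore tends to zero on every sequence, so the events in Theorem 3(a) are due to computations that never end.

Three ideas above are borrowed. Following a path that stays below a threshold comes from (HM 07). Using an extra bit to avoid the side on which a threshold was crossed follows Solovay's argument as given in (LHG 11), and the two-bit construction of Bauwens (Ba 14). Translating by $\Omega$, so as to make a 2-random real enumerable relative to a parameter, is due to Downey, Hirschfeldt, Miller and Nies (DHMN 05).

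**What is not settled.** Theorem 1 cannot be strengthened to give a 2-random $R$. The proof of Theorem 3(a) gives an infinite set of indices, computable from the halting problem, on which $q_i\le1/2$. No 2-random $R$ is at most $1/2$ on such a set.

We have not determined which sequences that are random, but not 2-random, occur in Theorem 2. We also do not claim that theorem for single bits.

## Appendix: Semimeasures and Random Sequences

The alphabets $A_i$ are nonempty, uniformly decidable initial segments of the natural numbers. A *semimeasure* is a nonnegative function on strings with $\nu(\Lambda)\le1$ and $\sum_a\nu(xa)\le\nu(x)$. It is *enumerable* if it can be computably approximated from below.

An enumerable semimeasure $P$ is *universal* if for every enumerable semimeasure $\nu$ there is a $c>0$ with $P\ge c\nu$. The distribution of a universal monotone machine is universal (LV 97). A machine that simulates a universal machine after a fixed input prefix is itself universal.

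Reading the output in computable blocks preserves universality. Indeed, a semimeasure on block strings extends to all strings by summing over the completions of the last block.

To obtain the $P^t$, take increasing rational lower approximations to $P$ of finite support. Replace each by the least function above it that satisfies the semimeasure inequality. This function is still at most $P$.

A *Martin-Löf test* is a uniformly effectively open sequence $O_k$ with measure at most $2^{-k}$. A point is *random* if it lies outside some $O_k$ of each test. A *universal* test is one that detects all nonrandom points. Almost everywhere computable measure-preserving maps preserve randomness, and so do changes of finitely many digits. These statements also hold relative to an oracle.

We use the following facts. For (a)–(c) see (DH 10).

**(a)** A random point lies in only finitely many members of a uniformly effectively open sequence whose measures have a finite sum.

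**(b)** There are enumerable random reals $\Omega$ in every interval, and they are computable from the halting problem. If $\mu$ is a computable measure and $P/\mu$ is bounded on the prefixes of $X$, then $X$ is $\mu$-random.

**(c)** If $\Omega$ is random, then the pair $(\Omega,z)$ is random for almost every $z$. This follows from van Lambalgen's theorem.

**(d)** Let $E$ be a set of digit sequences of positive measure that is effectively closed relative to $\Omega$. Then every sequence random relative to $\Omega$ can be changed in finitely many places so as to lie in $E$.

For bits this is in (BDHMS 12). The argument for our digits is the same. Let $O$ be the complement of $E$, with measure at most a rational $\gamma<1$, and put $O_1=O$. Enumerate $O_j$, relative to $\Omega$, as a disjoint union of cylinders. Form $O_{j+1}$ by keeping, in the cylinder of each string $s$, those sequences $sV$ such that $s'V\in O$ for every $s'$ of the same length as $s$. This keeps a fraction at most $\gamma$, so $O_j$ has measure at most $\gamma^j$. A sequence whose finite modifications all lie in $O$ belongs to every $O_j$, and so is not random relative to $\Omega$.

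**(e)** For independent uniform $R_1,\dots,R_n$, the probability that $|\#\{i:R_i\le\varepsilon\}-\varepsilon n|>s$ for some $\varepsilon\in[0,1]$ is at most $2e^{-2s^2/n}$ (Ma 90).
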